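# A Rényi Entropy Dichotomy for the Active Learning Cost-Performance Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian semi-supervised classification, observed features and interactions determine a posterior over the labels of $N$ items, and an active learner buys $M$ labels before estimating the rest. The budget that is known to suffice in general is exponential in the Rényi entropy $H_\alpha$ of the posterior. In this paper, we determine which kinds of interactions reduce it to a polynomial. Let $0<\alpha<1$ and $K=\max\{1,(1-\alpha)H_\alpha\}$. For every attractive (log-supermodular) posterior, the optimal policy recovers all labels with error probability at most $M(CK/M)^{1/\alpha}$. The constant $C$ is absolute, and the bound is tight up to its value. For every family of interactions that no ordering of the labels makes attractive, the worst case is given by the same expression with $e^K$ in place of $K$. The main tool is a weighted extension of the central element theorem of Linial and Saks, which we derive from the entropy inequality for union-closed families.

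## I. Introduction

Labels are often the expensive part of a classification task, while features of the items and similarities among them are cheap. A Bayesian learner summarizes the cheap evidence in a posterior and then chooses which labels to buy. One would like a posterior of low entropy to be resolved with few labels.

Jamali, Tulino, Llorca, and Erkip [1] characterized the optimal policy for a budget of $M$ queries. With label set $\mathcal L$, they showed that its probability of correct classification lies between the total masses of the $M+1$ and the $|\mathcal L|^M$ most probable labelings. They also gave bounds in terms of Rényi entropy. The necessary budget that results is linear in the entropy, while the sufficient budget is exponential. Their framework sorts models by whether individual features, pairwise interactions, or tuple interactions are observed, but their bounds make no use of this structure. This suggests a question: *for which kinds of observations does a small Rényi entropy guarantee a small query budget?*

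Earlier guarantees can be grouped by (i) the quantity with which the cost is compared, and (ii) the structure assumed of the labels. On the first point, generalized binary search has been compared with the optimal policy [2], [3], and adapted to Rényi-type objectives [4]. These analyses do not bound the optimum by the entropy. A cost close to the entropy is attainable when the questions can be designed [5], whereas guessing whole labelings costs its exponential [6]. On the second point, graph-based methods have guarantees in terms of the cut of the true labeling [7], [8], and the stochastic block model (SBM) has been treated asymptotically [9].

The closest result is due to Linial and Saks [10]. They proved that an unknown order ideal of a poset with $S$ ideals can be found with $O(\log S)$ membership queries. This is a bound in terms of the Rényi entropy of order zero. Under noisy evidence every labeling has positive probability, and the bound is no better than querying all items. Nor can it be applied to the likely labelings alone, since these need not form a lattice.

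In this work, we answer the question for all label sets and for interactions of any arity. We provide:

1. a weighted central element theorem for attractive posteriors, based on the entropy inequality of Gilmer [11] in the sharp form due to Sawin [12];
2. the worst-case tradeoff of attractive posteriors at every order $\alpha\in(0,1)$, up to an absolute constant factor in the entropy;
3. a converse showing that every other family of interactions has exponential cost.

## II. Bayesian Classification Setup

We use the model of [1]. There are $N$ items with random labels $\mathbf L\in\mathcal L^N$, where $2\le|\mathcal L|<\infty$, and an observable $\mathbf E$. For any side information $Y$, we write $f_Y$ for the posterior of $\mathbf L$ given $Y$.

After seeing $\mathbf E$, a policy queries at most $M$ labels, one at a time, and outputs the maximum-a-posteriori (MAP) estimate of $\mathbf L$. Let $P_e^{\rm opt}(M)$ be the smallest achievable probability that this estimate differs from $\mathbf L$. It is attained by the deterministic policy of [1, Corollary 1]. Statements about a single posterior $f$ correspond to a constant $\mathbf E$.

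When $\mathcal L$ is totally ordered, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Definition 1.** A probability mass function (pmf) $f$ on $\mathcal L^N$ is *attractive* if, for all $\boldsymbol\ell,\boldsymbol\ell'$,
$$f(\boldsymbol\ell\vee\boldsymbol\ell')\,f(\boldsymbol\ell\wedge\boldsymbol\ell')\ge f(\boldsymbol\ell)\,f(\boldsymbol\ell').$$

This property is preserved by conditioning on labels and by raising $f$ to a positive power and normalizing.

**Definition 2.** An *interaction family* $\Psi$ is a finite set of cost functions $c:\mathcal L^k\to\mathbb Q_{\ge0}$ of arbitrary arities $k$, together with a strength $\theta>0$. A *$\Psi$-posterior* is a pmf of the form
$$f(\boldsymbol\ell)\ \propto\ \prod_{n=1}^N\phi_n(\ell_n)\,\exp\Big\{-\theta\sum_j c_j(\boldsymbol\ell_{\mathcal A_j})\Big\}.\tag{1}$$
Here the $\phi_n\ge0$ are arbitrary feature likelihoods, each $c_j$ belongs to $\Psi$, and the $\mathcal A_j$ are tuples of items. Tuples, and items within a tuple, may repeat.

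A cost is *submodular* if $c(\mathbf a\vee\mathbf b)+c(\mathbf a\wedge\mathbf b)\le c(\mathbf a)+c(\mathbf b)$. If all costs are submodular, then (1) is attractive. This covers two-class graph and hypergraph cut models with arbitrary features. Other attractive examples are the uniform law on the ideals of a poset, and the signs of a Gaussian field whose precision matrix is a regularized graph Laplacian (see [15]).

## III. Active Learning Policies

We bound $P_e^{\rm opt}(M)$ by analyzing policies that use no lookahead. It suffices to describe them for $\mathcal L=\{0,1\}$.

**Definition 3.** Under a pmf $p$ on $\{0,1\}^N$, the *uncertainty* of item $n$ is $\min\{p(\ell_n=0),p(\ell_n=1)\}$. We write $u(p)$ for the largest uncertainty of any item.

*Uncertainty sampling* [16] queries an item of largest uncertainty under the current posterior $p$. Its *tempered* version of order $\beta\in(0,1)$ does the same under $p^\beta/\sum p^\beta$. This is the splitting rule used for exponential costs in [4].

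Our fixed-budget policy runs the tempered rule at the increasing orders $2\alpha,4\alpha,\dots$, up to a final order determined by the budget. It then spends the remaining queries on separating the most probable labelings. The policy needs posterior marginals, and we make no claim about the cost of computing them.

## IV. Information-Theoretic Bounds

Logarithms are natural. We write $H$ for Shannon entropy, $h$ for the binary entropy function, and $H_\infty(p)=-\log\max p$.

**Definition 4.** For $\alpha\in(0,1)$, let $\|p\|_\alpha=(\sum p^\alpha)^{1/\alpha}$, and set
$$K_\alpha(p)=\log\sum p^\alpha,\qquad K_\alpha(\mathbf L|Y)=\alpha\log\mathbb E\|f_Y\|_\alpha .$$
Dividing these by $1-\alpha$ gives the Rényi entropy $H_\alpha(p)$ and the Arimoto-Rényi conditional entropy $H_\alpha(\mathbf L|Y)$ [18].

Our fixed-budget bounds are expressed through
$$B_\alpha(M,x)=M\,(x/M)^{1/\alpha}.$$
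Note that $B_\alpha(M,x)\le\epsilon$ exactly when $M\ge(x/\epsilon^\alpha)^{1/(1-\alpha)}$. The benchmark is the following consequence of the lower bound in [1].

**Proposition 1.** For arbitrary posteriors, $\alpha\in(0,1)$, and $M\ge1$,
$$P_e^{\rm opt}(M)\le B_\alpha\big(M,e^{K_\alpha(\mathbf L|\mathbf E)}\big).$$

*Proof:* Any $M+1$ labelings can be separated by at most $M$ items (cf. [17]): while two of them coincide on the chosen items, add an item on which they differ. For a posterior with ordered masses $f_{(1)}\ge f_{(2)}\ge\cdots$, the error is therefore at most
$$\sum_{i>M}f_{(i)}\le f_{(M)}^{1-\alpha}\sum f^\alpha\le M^{1-1/\alpha}\|f\|_\alpha ,$$
where we used $Mf_{(M)}^\alpha\le\sum f^\alpha$. Now average over $\mathbf E$. ∎

### A. Existence of Uncertain Items

A general posterior can have large entropy even though every individual label is almost known. An example is the uniform law on labelings with a single 1. For an attractive posterior, this can happen only if the Rényi entropies of order below one are much larger still.

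**Theorem 1.** Let $g$ be an attractive pmf on $\{0,1\}^N$, let $s\in(0,1)$, and let $\delta\in(0,1/2]$ satisfy $u(g)\le\delta$. Then
$$H(g)\le32\,\delta^{-s}h(\delta)\,H_s(g).\tag{2}$$
If moreover $\delta^{1-s}\le1/32$, then
$$H(g)\le32\,\delta^{-s}h(\delta)\,K_s(g),\qquad sH_\infty(g)\le64\,\delta^{1-s}K_s(g).\tag{3}$$

*Proof:* See Appendix A. ∎

**Remark 1.** Suppose $g$ is uniform on the ideals of a nonempty poset. Then $H_s(g)=H(g)>0$, and letting $s\to0$ in (2) gives $h(u(g))\ge1/32$. This is the central element theorem of [10], with a weaker constant. Independent Bernoulli$(\delta)$ labels have $H=Nh(\delta)$ and $K_s\le N\delta^s$, so the first inequality in (3) is tight up to the factor 32.

### B. Cost-Performance Tradeoff for Attractive Posteriors

We first bound the average cost of uncertainty sampling, which does not need to know $\alpha$.

**Theorem 2.** Let $f$ be an attractive posterior on $\{0,1\}^N$ and let $\delta\in(0,1/2]$. Run uncertainty sampling until no item has uncertainty above $\delta$. For every $\alpha\in(0,1)$, the number of queries $\tau$ and the MAP error probability $P_e$ satisfy
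$$\mathbb E[\tau]\le\frac{128}{\alpha}\,H_\alpha(f)\,\delta^{-\alpha},\qquad P_e\le64\,H_\alpha(f)\,\delta^{1-\alpha}.$$

*Proof:* See Appendix B. ∎

Tempering gives a budget that holds on every run, together with a constant that is independent of $\alpha$.

**Theorem 3.** Let $\mathcal L$ be totally ordered and let $f_{\mathbf E}$ be attractive almost surely. For all $\alpha\in(0,1)$, $M\ge1$, and $K\ge\max\{1,K_\alpha(\mathbf L|\mathbf E)\}$,
$$P_e^{\rm opt}(M)\le B_\alpha(M,CK),$$
where $C$ is an absolute constant. One may take $C=2^{29}$.

*Proof:* See Appendix C. ∎

**Remark 2.** Theorem 3 replaces the $e^K$ of Proposition 1 by $CK$. The number of items, the number of labels, and the graph and strength of the interactions enter only through $K$. We have not optimized $C$.

**Remark 3.** If $f$ is supported on $S$ labelings, then $K_\alpha(f)\le\log S$ for all $\alpha$. Letting $\alpha\to0$ shows that the error vanishes once $M>C\max\{1,\log S\}$. Up to its constant, the search bound of [10] is thus the endpoint $\alpha=0$ of Theorem 3.

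### C. Dichotomy for Interaction Families

**Definition 5.** For fixed $\alpha\in(0,1)$, the *worst-case tradeoff* $W_\Psi(M,K)$ is the supremum of $P_e^{\rm opt}(M)$ over all $N$ and all $\Psi$-posteriors $f$ with $K_\alpha(f)\le K$.

**Theorem 4.** Let $\Psi$ be an interaction family, $\alpha\in(0,1)$, $M\ge1$, and $K\ge1$.

(a) If some total order on $\mathcal L$ makes every cost in $\Psi$ submodular, then
$$\min\{\tfrac14,\,B_\alpha(M,K/4)\}\le W_\Psi(M,K)\le B_\alpha(M,CK).$$

(b) Otherwise,
$$\min\{\tfrac14,\,B_\alpha(M,e^K/5)\}\le W_\Psi(M,K)\le B_\alpha(M,e^K).$$

*Proof:* See Appendix D. ∎

**Remark 4.** Kolmogorov and Živný [13] (see also [14]) showed that the same condition separates the families whose MAP estimate is computable in polynomial time from those for which it is NP-hard. Part (b) uses their structural theorem. The conclusion here concerns the number of labels and needs no complexity assumption.

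## V. Illustrative Examples

We evaluate Theorem 4 at $\alpha=1/2$ for three pairwise models with arbitrary features. The table gives the smallest budget that guarantees error at most $\epsilon<1/4$ for all posteriors with $H_{1/2}\le H$, where $H\ge2$.

| Scenario | Labels | Cost $c(a,b)$ | Budget |
|---|---|---|---|
| 1 | two classes | $\mathbf 1\{a\ne b\}$ | $\Theta(H^2/\epsilon)$ |
| 2 | any number of ordered grades | $\lvert a-b\rvert$ | $\Theta(H^2/\epsilon)$ |
| 3 | three or more classes | $\mathbf 1\{a\ne b\}$ | $\Theta(e^{H}/\epsilon)$ |

The first two costs are submodular. In Scenario 3, take any order and labels $a_1<a_2<a_3$. The pairs $(a_2,a_2)$ and $(a_1,a_3)$ have total cost 1, while their meet and join have total cost 2. A third unordered class therefore changes the worst-case budget from quadratic to exponential.

Two further examples explain the form of Theorem 3.

*Shannon entropy does not suffice.* Take $2M$ independent Bernoulli$(p)$ labels with $p\le1/2$ and $2Mh(p)=H$. For fixed $H$ and $M\to\infty$, the optimal error is $1-(1-p)^M\sim H/(2\log M)$, which decays only logarithmically.

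*Adaptivity is necessary.* The uniform law on the $N+1$ threshold labelings of a path is attractive and has $K_\alpha\le\log(N+1)$. A single batch of $M$ queries succeeds with probability at most $(M+1)/(N+1)$.

Finally, we note two limits of scope. Theorems 1–3 do not apply to the usual two-community SBM posterior, because every absent edge contributes a weakly repulsive factor. The lower bound in Theorem 4(b) uses strong features and repeated interactions, so it does not address evidence of bounded strength.

## Appendix A: Proof of Theorem 1

We use the following sharp form of Gilmer's inequality.

**Theorem 5** ([12, Theorem 2])**.** Let $X,X'$ be independent and identically distributed binary vectors with $\mathbb P(X_n=1)\le v$ for all $n$, where $0<v\le(3-\sqrt5)/2$. Then
$$H(X\vee X')\ge\frac{h(2v-v^2)}{h(v)}\,H(X).$$

We will show that the join and meet of many samples from $g$ have large total entropy, while attractiveness keeps them from being too improbable. These two facts force $K_s(g)$ to be large.

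Assume first that $\delta^{1-s}\le1/32$. Let $k$ be the power of two with $\delta^{s-1}/16<k\le\delta^{s-1}/8$, and put $t=k\delta$. Then $k\ge4$ and $\delta^s/16<t\le\delta^s/8$. Let $X^1,\dots,X^k$ be independent samples from $g$, and set
$$U_j=X^1\vee\dots\vee X^j,\qquad V_j=X^1\wedge\dots\wedge X^j.$$

**Step 1 (entropy).** Let $\mathcal A=\{n:g(\ell_n=1)\le\delta\}$ and let $\mathcal B$ be its complement. Then $g(\ell_n=0)\le\delta$ for $n\in\mathcal B$.

On $\mathcal A$, the coordinates of $U_j$ have means at most $v_j=1-(1-\delta)^j\le t\le1/8$, and $v_{2j}=2v_j-v_j^2$. Apply Theorem 5 for $j=1,2,4,\dots,k/2$. The ratios telescope, giving
$$H(U_k)\ge H\big((U_k)_{\mathcal A}\big)\ge\frac{h(v_k)}{h(\delta)}H(X^1_{\mathcal A}).$$
Exchanging 0 and 1 gives the same bound for $V_k$ and $\mathcal B$. By subadditivity of entropy,
$$H(U_k)+H(V_k)\ge\frac{h(v_k)}{h(\delta)}H(g).\tag{4}$$

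**Step 2 (likelihood).** The support of $g$ is closed under $\vee$ and $\wedge$. On it, $\imath=-\log g$ is submodular and at least $H_\infty(g)$. We claim that, for $j\ge2$,
$$\imath(U_j)+\imath(V_j)+(j-2)H_\infty(g)\le\sum_{i=1}^j\imath(X^i).\tag{5}$$
For $j=2$ this is submodularity. For the induction step, let $Z=U_j\wedge X^{j+1}$, so that $Z\wedge V_j=V_{j+1}$. Two applications of submodularity give
$$\begin{aligned}\imath(U_j)+\imath(X^{j+1})+\imath(V_j)&\ge\imath(U_{j+1})+\imath(Z)+\imath(V_j)\\&\ge\imath(U_{j+1})+\imath(Z\vee V_j)+\imath(V_{j+1}).\end{aligned}$$
Since $\imath(Z\vee V_j)\ge H_\infty(g)$, the claim follows.

**Step 3 (combination).** By Jensen's inequality, every random vector $R$ taking values in the support of $g$ satisfies $H(R)-s\,\mathbb E[\imath(R)]\le K_s(g)$. Apply this to $U_k$ and $V_k$. Using (4), (5), and $\mathbb E[\imath(X^i)]=H(g)$, we obtain
$$2K_s(g)\ge\frac{h(v_k)-sk\,h(\delta)}{h(\delta)}\,H(g)+s(k-2)H_\infty(g).\tag{6}$$

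We have $te^{-t}\le1-e^{-t}\le v_k\le t$ and $t\log(e/t)\le1$. Hence
$$h(v_k)\ge h(1-e^{-t})\ge te^{-t}\log\frac et\ge t(1-t)\log\frac et\ge t\log\frac1t.$$
Since $h(\delta)\le\delta\log(e/\delta)$, it follows that
$$h(v_k)-sk\,h(\delta)\ge t\Big(\log\frac{\delta^s}{t}-1\Big)\ge t(\log8-1)\ge\frac{\delta^s}{16}.$$
Also $k-2\ge k/2\ge\delta^{s-1}/32$. Both terms on the right of (6) are thus nonnegative, and keeping one at a time proves (3).

In this case, (2) follows from $K_s\le H_s$. If instead $\delta^{1-s}>1/32$, then $32\delta^{-s}h(\delta)>h(\delta)/\delta\ge1$, and (2) follows from $H\le H_s$. ∎

## Appendix B: Proof of Theorem 2

Let $f_m$ be the posterior after $m$ queries, which is attractive. Let $\tau(v)$ be the first $m$ with $u(f_m)\le v$. Then $\tau(1/2)=0$ and $\tau(v)\le N$. Since $H_\alpha$ is concave for $\alpha<1$, we have $\mathbb E[H_\alpha(f_{\tau(v)})]\le H_\alpha(f)$. Thus (2) gives
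$$\mathbb E[H(f_{\tau(v)})]\le32\,v^{-\alpha}h(v)\,H_\alpha(f).\tag{7}$$

Fix $v<1/2$ and let $v'=\min\{2v,1/2\}$. Each answer received between $\tau(v')$ and $\tau(v)$ has conditional entropy at least $h(v)$. These answers are functions of $\mathbf L$, so the chain rule gives
$$h(v)\,\mathbb E[\tau(v)-\tau(v')]\le\mathbb E[H(f_{\tau(v')})].$$
By (7) and $h(v')\le2h(v)$, we get $\mathbb E[\tau(v)-\tau(v')]\le64v^{-\alpha}H_\alpha(f)$. Summing over $v=\delta,2\delta,4\delta,\dots$ and using $1-2^{-\alpha}\ge\alpha/2$ proves the bound on $\mathbb E[\tau]$.

At time $\tau=\tau(\delta)$, let $\mathbf z$ assign each item its more probable label. Every other labeling has posterior probability at most $\delta$, so
$$H(f_\tau)\ge\big(1-f_\tau(\mathbf z)\big)\log(1/\delta).$$
The MAP error probability is at most $\mathbb E[1-f_\tau(\mathbf z)]$. The bound on $P_e$ now follows from (7) and $h(\delta)\le2\delta\log(1/\delta)$. ∎

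## Appendix C: Proof of Theorem 3

We may assume that the labels are binary. Indeed, the map $\boldsymbol\ell\mapsto(\mathbf 1\{\ell_n\ge a\})_{n,a}$ is injective and preserves $\vee$ and $\wedge$. It therefore preserves attractiveness and all entropies, and each of its bits can be read with one label query.

We use three standard facts, for $0<\alpha\le\beta<1$.

* **(F1)** If $Y'$ includes $Y$, then $K_\alpha(\mathbf L|Y')\le K_\alpha(\mathbf L|Y)$. This follows from the concavity of $\|\cdot\|_\alpha$.
* **(F2)** If $0\le c\le1/\alpha$, then $\mathbb E[e^{cK_\alpha(f_Y)}]\le e^{cK_\alpha(\mathbf L|Y)}$. This is Jensen's inequality for $x\mapsto x^{c\alpha}$.
* **(F3)** $K_\beta(\mathbf L|Y)\le K_\alpha(\mathbf L|Y)$. This follows from $K_\beta(p)\le K_\alpha(p)$ and (F2) with $c=1/\beta$.

The following lemma spends queries to trade a bound at one order for a bound at a higher order.

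**Lemma 1.** Let $0<\alpha<\beta<1$ with $\beta\le2\alpha$. Let $f_Y$ be attractive almost surely, let $K\ge\max\{1,K_\alpha(\mathbf L|Y)\}$, and let $m>0$ be real. With at most $m$ further queries, one can reach side information $Y'$ such that
$$K_\beta(\mathbf L|Y')\le\max\big\{2,\ m\,(2^{11}K/m)^{\beta/\alpha}\big\}.$$

*Proof:* Put $r=1/\beta$ and $s=\alpha/\beta\in[1/2,1)$. Define $\delta_0$ by $\delta_0^{1-s}=1/128$, and let
$$\delta_j=2^{-j}\delta_0,\qquad\mu_j=\min\{(r-1)\log(1/\delta_j),\,r\},\qquad c_j=128\,\delta_j^{1-s}\mu_j .$$
Then $\mu_j$ is nondecreasing and $c_j\le r\le1/\alpha$.

**Step 1 (no uncertain item).** Let $p$ be attractive and let $g=p^\beta/\sum p^\beta$. Then
$$\log\|p\|_\beta=-\log\sum g^r\le\min\{(r-1)H(g),\ rH_\infty(g)\}.$$
Moreover, $K_s(g)=K_\alpha(p)-sK_\beta(p)\le K_\alpha(p)$. Apply (3) to $g$, using $s\ge1/2$ and $h(\delta)\le2\delta\log(1/\delta)$. This yields
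$$u(g)\le\delta_j\quad\Longrightarrow\quad\log\|p\|_\beta\le c_jK_\alpha(p).\tag{8}$$

For $j=0$, the conclusion of (8) holds for every $p$. To see this, note that
$$\log\|p\|_\beta=(r-1)H_\beta(p)\le(r-1)H_\alpha(p)=\frac{r-1}{1-\alpha}K_\alpha(p).$$
The last coefficient is at most $r$ because $\alpha<\beta$, and at most $(r-1)/(1-s)$ because $\alpha<s$. It is therefore at most $\mu_0=c_0$.

**Step 2 (an uncertain item).** Suppose we query an item whose uncertainty under $g$ is $v>\delta_j$, and let $p'$ be the new posterior. By homogeneity of $\|\cdot\|_\beta$,
$$\mathbb E\|p'\|_\beta=\big(v^r+(1-v)^r\big)\|p\|_\beta\le e^{-\delta_j\mu_j/2}\,\|p\|_\beta.\tag{9}$$
To verify the inequality, note that $v^r+(1-v)^r$ decreases on $[0,1/2]$, so it suffices to take $v=\delta:=\delta_j$. With $\lambda=\log\frac{1-\delta}{\delta}$,
$$\delta^r+(1-\delta)^r=(1-\delta)^{r-1}\big[1-\delta(1-e^{-(r-1)\lambda})\big].$$
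The negative logarithm of this expression is at least
$$\delta(r-1)+\frac\delta2\min\{(r-1)\lambda,1\}\ge\frac\delta2\min\{(r-1)(1+\lambda),\,r\}\ge\frac{\delta\mu_j}{2},$$
since $1+\lambda\ge\log(1/\delta)$.

**Step 3 (rounds).** In round $j\ge1$, run tempered uncertainty sampling of order $\beta$. End the round when $u(g)\le\delta_j$, or when $T_j=\lfloor2^{10}K\delta_j^{-s}\rfloor$ queries have been made in it. Let $Y_j$ be the side information after round $j$, with $Y_0=Y$. Set
$$A_j=\mathbb E\|f_{Y_j}\|_\beta,\qquad b_j=c_jK.$$

Step 1 and (F2) give $A_0\le e^{b_0}$. The outcomes on which round $j$ ends with $u(g)\le\delta_j$ contribute at most $e^{b_j}$ to $A_j$, by (8), (F1), and (F2). On all other outcomes, the round makes $T_j$ queries to which (9) applies. By iterating (9), these outcomes contribute at most $A_{j-1}e^{-T_j\delta_j\mu_j/2}$.

We have $b_{j-1}\le\sqrt2\,b_j$ and $T_j\ge512\sqrt2\,K\delta_j^{-s}$, so $T_j\delta_j\mu_j/2\ge2b_{j-1}$. Hence
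$$A_j\le e^{b_j}+A_{j-1}e^{-2b_{j-1}}.\tag{10}$$

Let $J\ge0$ be the first index for which $b_J<1$ or $2^{12}K\delta_{J+1}^{-s}>m$. Run rounds $1,\dots,J$ and take $Y'=Y_J$. If $J\ge1$, the number of queries is at most
$$\frac{2^{10}K\delta_J^{-s}}{1-2^{-1/2}}\le2^{12}K\delta_J^{-s}\le m.$$
Since $b_j\ge1$ for $j<J$, induction using (10) gives $A_J\le2e^{b_J}$. Thus
$$K_\beta(\mathbf L|Y')\le\beta(b_J+\log2).$$

If $b_J<1$, this is less than 2. Otherwise, the choice of $J$ gives $\delta_J^s<2^{13}K/m$, and
$$K_\beta(\mathbf L|Y')\le2\beta b_J\le2^8K\delta_J^{1-s}\le2^{-5}m\,(2^{13}K/m)^{1/s}\le m\,(2^{11}K/m)^{1/s},$$
where the last step uses $1/s\le2$. ∎

We now prove the theorem by repeatedly doubling the order. Let $w=2^{25}K/M$. If $Mw^{1/\alpha}\ge1$, the claimed bound is at least 1 and there is nothing to prove. Otherwise, since $Mw>1$, there is a $\beta^*\in(\alpha,1)$ with
$$Mw^{\beta^*/\alpha}=1.$$
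Set
$$\beta_i=\min\{2^i\alpha,\beta^*\},\qquad m_i=2^{-i-1}M,\qquad\kappa_i=2^{-25-i}Mw^{\beta_i/\alpha}.$$

We claim that at most $M/2$ queries lead to side information $Y$ with $K_{\beta^*}(\mathbf L|Y)\le2$. Initially, $K_{\beta_0}(\mathbf L|\mathbf E)\le K=\kappa_0$. Suppose that $\beta_{i-1}<\beta^*$ and that the current side information satisfies $K_{\beta_{i-1}}\le\max\{2,\kappa_{i-1}\}$.

If $\kappa_{i-1}\le2$, we stop, and (F3) gives $K_{\beta^*}\le2$. Otherwise, apply Lemma 1 with orders $\beta_{i-1}$ and $\beta_i$, bound $\kappa_{i-1}$, and budget $m_i$. Since $2^{11}\kappa_{i-1}/m_i=2^{-12}w^{\beta_{i-1}/\alpha}$, the new side information satisfies
$$K_{\beta_i}\le\max\big\{2,\ 2^{-i-1-12\beta_i/\beta_{i-1}}\,Mw^{\beta_i/\alpha}\big\}.$$
If $\beta_i=\beta^*$, the right side equals 2 and we stop. If not, then $\beta_i=2\beta_{i-1}$, the right side equals $\max\{2,\kappa_i\}$, and we continue. The process ends after finitely many steps and uses at most $\sum_{i\ge1}m_i=M/2$ queries. This proves the claim.

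At least $\lceil M/2\rceil$ queries remain. Apply Proposition 1 at order $\beta^*$, with $Y$ as the observable. Using $M^{-1/\beta^*}=w^{1/\alpha}$ and $2e^2<16$, we obtain
$$P_e^{\rm opt}(M)\le(M/2)^{1-1/\beta^*}e^{2/\beta^*}\le M(2e^2)^{1/\beta^*}w^{1/\alpha}\le M(16w)^{1/\alpha}.$$
The last expression is $B_\alpha(M,2^{29}K)$. ∎

## Appendix D: Proof of Theorem 4

The upper bounds are Theorem 3 and Proposition 1. It remains to prove the lower bounds.

**Case (a).** Let $p=\min\{1/(2M),\,(K/(2M))^{1/\alpha}\}$. Using features only, take $2M$ independent items, each having two possible labels with probabilities $p$ and $1-p$. Then $K_\alpha(f)\le2Mp^\alpha\le K$. Every policy leaves at least $M$ items unqueried, so
$$P_e^{\rm opt}(M)\ge1-(1-p)^M\ge\frac{Mp}{2}\ge\min\{\tfrac14,B_\alpha(M,K/4)\}.$$

**Case (b).** We use the following result. It combines [13, Theorem 9(b)] and [14, Theorem 20], applied to $\Psi$ together with all $\{0,1\}$-valued unary costs.

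**Theorem 6** ([13], [14])**.** Suppose that no total order on $\mathcal L$ makes all costs in $\Psi$ submodular. Then there exist labels $a\ne b$ and a finite sum $G(x,y,\mathbf z)$ of costs from $\Psi$ and unary costs such that $\bar G(x,y)=\min_{\mathbf z}G(x,y,\mathbf z)$ satisfies
$$D:=\bar G(a,a)+\bar G(b,b)-\bar G(a,b)-\bar G(b,a)>0.$$

Add small generic real unary costs to the auxiliary variables $\mathbf z$. This keeps $D>0$ and makes the minimizing $\mathbf z$ unique for each $(x,y)\in\{a,b\}^2$.

Take $n=3M$ primary items, and use features to restrict their labels to $\{a,b\}$. Write $x_i=\mathbf 1\{\ell_i=b\}$ and $|x|=\sum_ix_i$. For each pair $i<j$, introduce new auxiliary items $\mathbf z_{ij}$ and the cost $G(\ell_i,\ell_j,\mathbf z_{ij})$.

After minimizing over the auxiliary labels, the total cost equals $D\binom{|x|}{2}$ plus an affine function of $x$. Cancel the linear part with unary costs. The resulting cost $F$ has exactly $n+1$ minimizers $\boldsymbol\ell^0,\boldsymbol\ell^1,\dots,\boldsymbol\ell^n$, corresponding to $x=0$ and to the $n$ unit vectors.

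Let
$$p=\min\Big\{\frac1{4M},\ \Big(\frac{e^K-1}{3M}\Big)^{1/\alpha}\Big\}.$$
For integers $t\ge1$, define
$$f_t(\boldsymbol\ell)\ \propto\ \Big(\frac{p}{1-np}\Big)^{|x|}e^{-\theta tF(\boldsymbol\ell)}.$$
This is a $\Psi$-posterior: each interaction is repeated $t$ times, and all unary terms are absorbed into the features. As $t\to\infty$, it converges to the pmf $f_\infty$ with mass $p$ on each of $\boldsymbol\ell^1,\dots,\boldsymbol\ell^n$ and mass $1-np\ge p$ on $\boldsymbol\ell^0$. Since
$$\sum f_\infty^\alpha<1+np^\alpha\le e^K,$$
we have $K_\alpha(f_t)\le K$ for all large $t$.

Any given item has different labels in $\boldsymbol\ell^i$ and $\boldsymbol\ell^0$ for at most two indices $i$. This is clear for a primary item. For an auxiliary item it holds because, in a minimizer, its label is determined by two primary labels.

Now consider the at most $M$ items that a deterministic policy queries when the truth is $\boldsymbol\ell^0$. At least $n-2M=M$ of the other minimizers agree with $\boldsymbol\ell^0$ on all these items, and so produce the same answers. The classifier is correct on at most one of these $M+1$ labelings, each of which has mass at least $p$. Hence $P_e^{\rm opt}(M)\ge Mp$ under $f_\infty$.

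The optimal error is a minimum of finitely many linear functions of the posterior, so it is continuous. Letting $t\to\infty$ gives $W_\Psi(M,K)\ge Mp$. Finally, $(e^K-1)/3\ge e^K/5$ for $K\ge1$, so $Mp\ge\min\{\tfrac14,B_\alpha(M,e^K/5)\}$. ∎
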